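\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{innerass}{Assumption}
\newenvironment{Asmpt}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sup}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\qv}[1]{\|#1\|_{\mathrm{qv}}}
\DeclareMathOperator*{\essup}{ess\,sup}

\title{Optimal switching for marked point processes:\\
a short proof by minimizing over supersolutions}
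\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Foresta's theorem on optimal switching driven by a Brownian motion and an independent non-explosive marked point process whose compensator depends on the mode. The theorem says that the associated system of reflected BSDE has a unique solution, and that this solution gives the value function and an optimal strategy. As in the original, the reference compensator is continuous and has a suitable exponential moment, and the modes multiply it by bounded kernels which may vanish. The rewards lie in weighted $L^2$ spaces. The costs are continuous and non-negative, satisfy a strict triangle inequality, and are compatible with the terminal rewards.

We find the solution by minimizing a linear functional over a bounded convex set of supersolutions. No result on reflected BSDE or optimal stopping is used, and no comparison or monotonic limit theorem.
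\end{abstract}

\section{Introduction}

In an optimal switching problem a system runs in one of $m$ modes, each with its own rewards, and a controller may pay to change the mode at times of his choice. Models of this kind go back at least to the valuation of mines in \cite{BS}. Foresta \cite{F} studied a non-Markovian version in which the noise consists of a Brownian motion $W$ and a marked point process $p$, and the mode acts on the law of $p$. In mode $i$ the reference compensator $\phi_s(de)dA_s$ is multiplied by a kernel $\rho^i_s(e)$. Two features make this problem delicate. The process $A$ is continuous, but may be unbounded and singular. Moreover the kernels may vanish, so the controlled probabilities need not be equivalent to the reference one.

The usual tools for non-Markovian switching are Snell envelopes and reflected BSDE. In a Brownian filtration, two modes were treated in \cite{HJ}, and finitely many in \cite{DHP,HZ,HT}. L\'evy noise is considered in \cite{HZhao}. More general filtrations are allowed in \cite{Martyr,Klimsiak}, where the probability does not depend on the mode. These works reach the solution through a monotone approximation, by iterated optimal stopping or by penalization, and must then recover the regularity and the minimality of the limit.

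The system attached to the problem of \cite{F} is, with $q=p-\phi\,dA$,
\begin{equation}\label{system}
\begin{cases}
Y_t^i=\xi^i+\int_t^Tf_s^i\,dA_s+\int_t^Tg^i_s\,ds
+\int_t^T\!\int_EU_s^i(e)(\rho_s^i(e)-1)\,\phi_s(de)dA_s\\[2pt]
\qquad\quad-\int_t^T\!\int_EU_s^i(e)\,q(dsde)-\int_t^TZ_s^i\,dW_s+K_T^i-K_t^i,\\[2pt]
Y_t^i\geq\max_{j\neq i}\big(Y^j_t-C_t(i,j)\big),\\[2pt]
\int_0^T\big(Y_t^i-\max_{j\neq i}(Y^j_t-C_t(i,j))\big)\,dK_t^i=0.
\end{cases}
\end{equation}
Under Assumptions \ref{A}, \ref{S} and \ref{D} below, Foresta's theorem states that \eqref{system} has a unique solution with continuous $K^i$, that $Y^i$ is the value function, and that it is optimal to switch on reaching the obstacle. His proof iterates the reflected BSDE of \cite{F2}. It needs a comparison theorem for BSDE, a penalization scheme, a comparison theorem for reflected BSDE, a version of Peng's monotonic limit theorem \cite{Peng}, and Snell envelopes under auxiliary probabilities with kernels $\rho^i+\epsilon$.

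We prove the whole theorem without these tools. Call $Y$ a supersolution if it satisfies \eqref{system} except possibly for the last line, with $K^i$ allowed to jump. The argument has three steps.
\begin{enumerate}
\item Fix a solution $\bar Y$ of an ordinary BSDE whose data dominate those of every mode. If $Y$ is a supersolution below $\bar Y$, then $dK^i$ has a favourable sign in It\^o's formula for $(\bar Y-Y^i)^2$. The estimate for \emph{non-reflected} equations therefore bounds all such supersolutions. They form a convex set, and one of them minimizes $\sum_i\E\int_0^TY^i_t\,dt$.
\item For the minimizer, $K^i$ is constant while $Y^i$ stays away from its obstacle, since otherwise $Y^i$ could be lowered.
\item By the triangle inequality, if $Y^i$ touches its obstacle through mode $j$, then $Y^j$ is away from its own obstacle. This gives, path by path, the continuity of $K^i$ and the admissibility of the optimal strategy.
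\end{enumerate}
The proof also yields a little more: the costs need no integrability, and the solution has the same exponential weight as the data.

Several of the ideas are borrowed. Lowering a minimal supersolution is Perron's method; see \cite{BSirbu,BCP} for stochastic versions aimed at viscosity solutions of Markovian obstacle and switching problems. The description of reflected solutions as smallest supersolutions is in \cite{Peng,PX}. The closest precedent for our compactness step is the construction of minimal supersolutions of convex Brownian BSDE by convex combinations in \cite{DHK}. Weighted estimates come from \cite{EH,CF}, and general estimates for supersolutions can be found in \cite{BPTZ}. A dominating equation like that for $\bar Y$ is used in \cite{HZ,F}, and the summation along a strategy in the verification is the usual one \cite{DHP,HT,F}. Our contribution is the direct route through steps 1--3.

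Section \ref{sec:frame} fixes the setting and lists the standard facts we use. Section \ref{sec:exist} proves existence. Section \ref{sec:verif} identifies the value function and deduces uniqueness. The appendix proves the estimate and the existence result we need for equations without reflection.

\section{Framework and objectives}\label{sec:frame}

Fix $T>0$ and a Borel space $(E,\mathcal E)$. On $(\Omega,\F,\prob)$ let $W$ be a $d$-dimensional Brownian motion, and let $p=\sum_{n\ge1}\delta_{(T_n,e_n)}$ be a non-explosive marked point process on $(0,\infty)\times E$, independent of $W$. We work in their completed filtration $(\F_t)$, which satisfies the usual conditions. The compensator of $p$ is written $\nu(dsde)=\phi_s(de)dA_s$, where $\phi$ is a predictable probability kernel and $A$ is non-decreasing with $A_0=0$. We put $q=p-\nu$.

\begin{Asmpt}{(A)}\label{A}
$A$ has continuous paths.
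\end{Asmpt}

Integrals $\int_s^t$ are over $(s,t]$. We abbreviate $\int_0^t\int_EU_s(e)\,p(dsde)$ to $U*p_t$, and likewise for $\nu$ and $q$. Given $\beta\ge0$, let $w_t=e^{\beta A_t+t}$ and
\[
\|X\|_A^2=\E\int_0^Tw|X|^2dA,\qquad
\|X\|_W^2=\E\int_0^Tw|X|^2ds,\qquad
\|U\|_p^2=\E\big[(wU^2)*\nu_T\big].
\]
These norms define the spaces $L^{2,\beta}(A)$ and $L^{2,\beta}(W)$ of progressive processes and the space $L^{2,\beta}(p)$ of predictable fields. The bounded factor $e^t$ only simplifies constants. Let $\HH^\beta$ be the Hilbert space of pairs $(U,Z)$, with $Z$ valued in $\mathbb R^d$, such that $\|(U,Z)\|^2=\|U\|_p^2+\|Z\|_W^2<\infty$. For a semimartingale $X$ set
\[
\qv{X}^2=\E\int_0^Tw\,d[X]\in[0,\infty].
\]
The quantity $\qv{\cdot}$ satisfies the triangle inequality. For a bounded predictable field $\rho$ and $(U,Z)\in\HH^0$, define
\[
N^\rho(U,Z)=U*p-(\rho U)*\nu+\int_0^\cdot Z\,dW
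=N^1(U,Z)-\big((\rho-1)U\big)*\nu .
\]

Besides basic stochastic calculus and Mazur's lemma, we use two standard facts.
\begin{itemize}
\item \emph{Martingale representation.} The square integrable martingales null at $0$ are exactly the processes $N^1(U,Z)$ with $(U,Z)\in\HH^0$. See \cite{Jacod} for $p$ alone and \cite{DT} for the addition of an independent filtration.
\item \emph{Compensators.} Let $K$ be adapted, c\`adl\`ag and non-decreasing, with $K_0=0$ and $K_T\in L^2$. Then there is a predictable process $\tilde K$ with the same properties such that $K-\tilde K$ is a square integrable martingale \cite[Chapter VI]{DM}.
\end{itemize}

\begin{lemma}\label{lem:basic}
Assume \ref{A}, and let $\rho$ be a bounded predictable field.
\begin{enumerate}[label=\textup{(\alph*)}]
\item A predictable c\`adl\`ag process a.s.\ has no jump at any $T_n$.
\item If $(U,Z)\in\HH^0$ and $X-N^\rho(U,Z)$ is predictable, c\`adl\`ag and of finite variation, then $\|(U,Z)\|\le\qv{X}$. In particular, if $N^\rho(U,Z)$ is predictable and of finite variation, then $(U,Z)=0$.
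\item If $\beta>0$, there is a constant $c$ such that $\E\sup_{t\le T}|N^\rho_t(U,Z)|^2\le c\,\|(U,Z)\|^2$ on $\HH^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For such a process $X$ we have $\E[\ind_{\{\Delta X\ne0\}}*p_T]=\E\int_0^T\ind_{\{\Delta X\neq0\}}dA=0$.

(b) The continuous part of $[X]$ is $\int|Z|^2ds$, and $\Delta X_{T_n}=U_{T_n}(e_n)$ by (a). Hence $\int_0^Tw\,d[X]\ge(wU^2)*p_T+\int_0^Tw|Z|^2ds$, and we take expectations. The last claim is the case $X=0$.

(c) Apply Doob's inequality to $N^1(U,Z)$. For the other term, $\int_0^Tw^{-1}dA\le1/\beta$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
(|U|*\nu_T)^2\le\beta^{-1}(wU^2)*\nu_T.\qedhere
\end{equation}
\end{proof}

The set of modes is $\{1,\dots,m\}$, with $m\ge2$. Each mode has a kernel $\rho^i$.

\begin{Asmpt}{(S)}\label{S}
The $\rho^i$ are predictable fields with values in $[0,M]$, and $\E e^{\eta A_T}<\infty$ for some $\eta>3+M^4$.
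\end{Asmpt}

Put $M'=\max(|M-1|,1)$. Then $|\rho^i-1|\le M'$ and $\eta>(M')^2$. For a bounded predictable field $\rho\ge0$ and $t\le s\le T$, let
\[
L^\rho_{t,s}=\exp\Big(\int_t^s\!\!\int_E(1-\rho)\,d\nu\Big)\prod_{t<T_n\le s}\rho_{T_n}(e_n).
\]

\begin{prop}\label{prop:girsanov}
Assume \ref{A} and \ref{S}. Let $\rho$ be a predictable field with values in $[0,M]$, and let $N=N^\rho(U,Z)$ with $(U,Z)\in\HH^\beta$, $\beta>0$. Then $L^\rho_{t,T}\in L^2$ and, $\prob$-a.s.,
\[
\E[L^\rho_{t,T}\mid\F_t]=1,\qquad \E[L^\rho_{t,T}(N_T-N_t)\mid\F_t]=0.
\]
\end{prop}

\begin{proof}
The process $L=L^\rho_{t,\cdot}$ is the stochastic exponential of $(\rho-1)*q$ started at $t$. It is a non-negative local martingale, and so is $L^{\rho^4}_{t,\cdot}$. As in \cite[Lemma 4.2]{CF}, for any stopping time $\sigma$ with values in $[t,T]$,
\[
L_\sigma^2=\big(L^{\rho^4}_{t,\sigma}\big)^{1/2}
\exp\Big(\frac12\int_t^\sigma\!\!\int_E(3-4\rho+\rho^4)\,d\nu\Big)
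\le\big(L^{\rho^4}_{t,\sigma}\big)^{1/2}e^{\eta A_T/2}.
\]
Thus $\E L_\sigma^2\le(\E e^{\eta A_T})^{1/2}$, so $L$ is a square integrable martingale. Integration by parts gives
\[
d\big(L(N-N_t)\big)=(N_--N_t)\,dL+L_-\,dN^1(\rho U,Z).
\]
Hence $L(N-N_t)$ is a local martingale. Its supremum is integrable by Lemma \ref{lem:basic}(c), so it is a martingale.
\end{proof}

The rewards $\xi^i,f^i,g^i$ and the costs $C(i,j)$ are as follows.

\begin{Asmpt}{(D)}\label{D}
There is $\hat\beta>(M')^2$ such that, for all modes $i,j$:
\begin{enumerate}[label=(\roman*)]
\item $\xi^i$ is $\F_T$-measurable, $\E[e^{\hat\beta A_T}|\xi^i|^2]<\infty$, $f^i\in L^{2,\hat\beta}(A)$ and $g^i\in L^{2,\hat\beta}(W)$;
\item $C(i,j)$ is continuous, adapted and non-negative, $C(i,i)=0$, and a.s.
\[
\gamma:=\min_{i\ne j,\ j\ne l}\ \inf_{t\le T}\big(C_t(i,j)+C_t(j,l)-C_t(i,l)\big)>0;
\]
\item $\xi^i\ge\xi^j-C_T(i,j)$ a.s.
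\end{enumerate}
\end{Asmpt}

Set $F^i=\int_0^\cdot f^i\,dA+\int_0^\cdot g^i\,ds$. As in \eqref{CS}, the total variation of $F^i$ is in $L^2$.

\begin{defi}
A strategy starting from $(t,i)$ is a sequence $\ba=(\theta_n,\alpha_n)_{n\ge0}$ of stopping times $t=\theta_0\le\theta_1\le\dots\le T$ and $\F_{\theta_n}$-measurable modes $\alpha_n$, with $\alpha_0=i$. It is admissible, written $\ba\in\mathcal A^i_t$, if $\prob(\theta_n<T\text{ for all }n)=0$.
\end{defi}

For $\ba\in\mathcal A^i_t$ let $a_s=i$ on $[0,t]$ and $a_s=\alpha_n$ on $(\theta_n,\theta_{n+1}]$, and put $\rho^\ba_s=\rho^{a_s}_s$. By Proposition \ref{prop:girsanov}, $d\prob^\ba=L^{\rho^\ba}_{t,T}\,d\prob$ defines a probability that agrees with $\prob$ on $\F_t$. It is the Girsanov transform under which $p$ has compensator $\rho^\ba\nu$ on $(t,T]$. The payoff, the expected gain and the value function are
\begin{gather*}
\Gamma^\ba=\xi^{a_T}+\int_t^Tf^{a_s}_s\,dA_s+\int_t^Tg^{a_s}_s\,ds
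-\sum_{n\ge1}C_{\theta_n}(\alpha_{n-1},\alpha_n)\ind_{\{\theta_n<T\}},\\
J(t,i,\ba)=\E^\ba[\Gamma^\ba\mid\F_t]=\E[L^{\rho^\ba}_{t,T}\,\Gamma^\ba\mid\F_t],
\qquad v(t,i)=\essup_{\ba\in\mathcal A^i_t}J(t,i,\ba).
\end{gather*}
Since $(\Gamma^\ba)^+\in L^2$, the gain is defined $\prob$-a.s., with values in $[-\infty,\infty)$.

\begin{rem}
These are the conventions used in the proofs of \cite{F}: switches take place before $T$, and conditional gains are computed with the density over $(t,T]$. The moment of $\xi^i$ is printed there with the expectation of mode $i$, but is used under $\prob$, as we have stated it. We have dropped the moment condition on the costs assumed in \cite{F}.
\end{rem}

For a c\`adl\`ag process $Y=(Y^1,\dots,Y^m)$ define the \emph{gaps}
\[
G^i_t=Y^i_t-\max_{j\ne i}\big(Y^j_t-C_t(i,j)\big).
\]
System \eqref{system} then reads
\begin{equation}\label{short}
Y^i=Y^i_0-F^i+N^{\rho^i}(U^i,Z^i)-K^i,\qquad Y^i_T=\xi^i,\qquad
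G^i\ge0,\qquad\int_0^TG^i\,dK^i=0.
\end{equation}
A \emph{solution with weight $\beta$} is a family $(Y^i,U^i,Z^i,K^i)_{i\le m}$ satisfying \eqref{short} in which
\begin{itemize}[noitemsep]
\item $Y^i\in L^{2,\beta}(A)\cap L^{2,\beta}(W)$ is c\`adl\`ag, and $(U^i,Z^i)\in\HH^\beta$;
\item $K^i$ is adapted, continuous and non-decreasing, with $K^i_0=0$ and $K^i_T\in L^2$.
\end{itemize}

The strict triangle inequality enters only through the next lemma. It quantifies the familiar fact that one never switches twice at the same instant (see, e.g., \cite[Remark 4.4]{Martyr}).

\begin{lemma}\label{lem:gap}
Assume \ref{D}. If all gaps are non-negative and $Y^i_s=Y^j_s-C_s(i,j)$ for some $j\ne i$, then $G^j_s\ge\gamma$. The same holds with $Y_{s-}$ and $G_{s-}$ in place of $Y_s$ and $G_s$.
\end{lemma}

\begin{proof}
For $l\ne j$ we have $Y^i_s-Y^l_s\ge-C_s(i,l)$, and therefore
\[
Y^j_s-Y^l_s+C_s(j,l)=Y^i_s-Y^l_s+C_s(i,j)+C_s(j,l)\ge\gamma.
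\]
The costs are continuous, so the computation also applies to left limits.
\end{proof}

\section{Existence of a solution to the reflected system}\label{sec:exist}

\begin{teo}\label{teo:exist}
Assume \ref{A}, \ref{S} and \ref{D}. Then \eqref{system} has a solution with weight $\hat\beta$, and hence with every smaller weight.
\end{teo}

Throughout this section these assumptions hold, $\beta=\hat\beta$, and $\kappa=M'/\sqrt\beta<1$. Let $\bar\xi,\bar f,\bar g$ be the maxima over $i$ of $\xi^i,f^i,g^i$. Proposition \ref{prop:bsde} gives a c\`adl\`ag process $\bar Y\in L^{2,\beta}(A)\cap L^{2,\beta}(W)$ with $\qv{\bar Y}<\infty$, and a pair $(\bar U,\bar Z)\in\HH^\beta$, such that
\[
\bar Y=\bar Y_0-\int_0^\cdot\bar f\,dA-\int_0^\cdot\bar g\,ds-M'|\bar U|*\nu+N^1(\bar U,\bar Z),
\qquad\bar Y_T=\bar\xi.
\]

\begin{defi}
The set $\Sup$ of \emph{supersolutions below $\bar Y$} consists of the adapted c\`adl\`ag processes $Y=(Y^1,\dots,Y^m)$ such that, for every $i$,
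\[
Y^i\le\bar Y,\qquad Y^i_T=\xi^i,\qquad G^i\ge0,
\]
and there is $(U^i,Z^i)\in\HH^\beta$ for which
\begin{equation}\label{super}
Y^i+F^i-N^{\rho^i}(U^i,Z^i)\quad\text{is non-increasing.}
\end{equation}
We call $(U^i,Z^i)$ an \emph{integrand} for $Y^i$, and write the process in \eqref{super} as $Y^i_0-K^i$.
\end{defi}

Here $K^i$ is only adapted and c\`adl\`ag. It is square integrable, because
\[
0\le K^i_T\le\bar Y_0-\xi^i-F^i_T+N_T^{\rho^i}(U^i,Z^i).
\]
The set $\Sup$ is convex, and integrands combine linearly. It is also non-empty. Indeed, $\bar Y+F^i-N^{\rho^i}(\bar U,\bar Z)$ is non-increasing because $(\rho^i-1)\bar U\le M'|\bar U|$. So we may take $Y^i=\bar Y$ on $[0,T)$ and $Y^i_T=\xi^i\le\bar\xi$; the gaps are non-negative by $C\ge0$ and \ref{D}(iii).

\begin{lemma}\label{lem:bound}
There is a constant $c_0$ with the following property. For every $Y\in\Sup$ and every $i$, the process $Y^i$ belongs to $L^{2,\beta}(A)\cap L^{2,\beta}(W)$ and has an integrand of norm at most $c_0$ for which $K^i$ is predictable.
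\end{lemma}

\begin{proof}
We drop the index $i$. Let $(U,Z)$ be any integrand. The non-negative process $R=\bar Y-Y$ satisfies $R_T=\bar\xi-\xi$ and
\begin{gather*}
dR=-\lambda\,dA-(\bar g-g)\,dt+dK+dN^1(\bar U-U,\bar Z-Z),\\
\lambda=\bar f-f+\int_E\big(M'|\bar U|-(\rho-1)U\big)\,\phi(de).
\end{gather*}
Lemma \ref{lem:energy} shows that $R$, and hence $Y$, lies in $L^{2,\beta}(A)\cap L^{2,\beta}(W)$. The term containing $U$ contributes at most $M'\|U\|_p$ to $\|\lambda\|_A$, so the same lemma gives
\begin{equation}\label{bound}
\qv{Y}\le\qv{\bar Y}+\qv{R}\le c_1+\kappa\|U\|_p<\infty,
\end{equation}
where $c_1$ depends only on the data.

Next we move the jumps of $K$ at the times $T_n$ into the integrand. The martingale $K-\tilde K$ has finite variation, so it equals $V*q$ for some $V\in L^{2,0}(p)$. The process
\[
K^\circ=K-V*p=\tilde K-V*\nu
\]
is predictable. By Lemma \ref{lem:basic}(a), $V_{T_n}(e_n)=\Delta K_{T_n}\ge0$. Thus $K^\circ$ is $K$ with some of its jumps removed, and is non-decreasing. Also $\E[V^-*\nu_T]=\E[V^-*p_T]=0$. Therefore $K'=K^\circ+(\rho V)*\nu$ is predictable and non-decreasing, and
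\[
N^\rho(U,Z)-K=N^\rho(U-V,Z)-K'.
\]
By Lemma \ref{lem:basic}(b), $\|(U-V,Z)\|\le\qv{Y}<\infty$. So $(U-V,Z)$ is again an integrand, and \eqref{bound} applied to it yields $\|(U-V,Z)\|\le c_1/(1-\kappa)$.
\end{proof}

\begin{prop}\label{prop:min}
The functional $\Lambda(Y)=\sum_i\E\int_0^TY^i_t\,dt$ attains its minimum on $\Sup$.
\end{prop}

\begin{proof}
Take a minimizing sequence $Y^n$ with the integrands of Lemma \ref{lem:bound}, and let $N^{i,n}=N^{\rho^i}(U^{i,n},Z^{i,n})$. We have
\[
\xi^i+(F^i_T-F^i_t)-(N^{i,n}_T-N^{i,n}_t)\le Y^{i,n}_t\le\bar Y_t.
\]
By Lemma \ref{lem:basic}(c), $(Y^n,U^n,Z^n)$ is then bounded in the Hilbert space $L^2(dt\otimes\prob)^m\times(\HH^\beta)^m$. By weak compactness and Mazur's lemma, we may replace each term by a convex combination of later terms so that the sequence converges strongly. It is still a minimizing sequence in $\Sup$. Let $(U^i,Z^i)$ be the limits of the integrands, and $N^i=N^{\rho^i}(U^i,Z^i)$. Passing to a subsequence, we may assume that $Y^n$ converges $dt\otimes\prob$-a.e.\ and that, a.s., $N^{i,n}\to N^i$ uniformly.

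The process
\[
X^i_t=\limsup_n\big(Y^{i,n}_t+F^i_t-N^{i,n}_t\big)
\]
is adapted and non-increasing, and lies between $\xi^i+F^i_T-N^i_T$ and $\bar Y_0$. Set $Y^i_t=X^i_{t+}-F^i_t+N^i_t$, with $X^i_{T+}=X^i_T$. Then $Y$ is adapted and c\`adl\`ag, and satisfies \eqref{super}. On almost every path, $Y^i_t=\limsup_nY^{i,n}_t$ at $t=T$ and at all but countably many other times. Hence $Y^i_T=\xi^i$, and the inequalities $Y^j-C(i,j)\le Y^i\le\bar Y$ hold at those times. By right continuity they hold everywhere. So $Y\in\Sup$, and $\Lambda(Y)=\lim_n\Lambda(Y^n)$ because $Y^n\to Y$ in $L^2(dt\otimes\prob)^m$.
\end{proof}

From now on $Y$ is a minimizer, and $(U^i,Z^i,K^i)$ are given by Lemma \ref{lem:bound}.

\begin{prop}\label{prop:flat}
Almost surely, for every $i$, every rational $t\in[0,T)$ and every $s\in(t,T]$,
\[
\inf_{t\le r<s}G^i_r>0\quad\Longrightarrow\quad K^i_s=K^i_t.
\]
\end{prop}

\begin{proof}
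Fix $i$, $t$ and $\delta>0$, and put
\[
\tau=\inf\{s\ge t: G^i_s\le\delta\text{ or }A_s\ge1/\delta\}\wedge T,
\qquad H_s=\delta\wedge\big(K^i_{s\wedge\tau}-K^i_{s\wedge t}\big).
\]
It suffices to prove $H=0$ for each rational $\delta$: on a path where $\inf_{[t,s)}G^i>0$, we have $\tau\ge s$ for all small $\delta$. Note that $H$ is predictable, and that both $H$ and $K^i-H$ are non-decreasing.

Since $H_T$ is bounded, Proposition \ref{prop:bsde} with weight $\eta$ gives $(U',Z')\in\HH^\eta$ and a process $Q=Q_0+N^{\rho^i}(U',Z')$ with $Q_T=H_T$. By Proposition \ref{prop:girsanov},
\[
Q_s-H_s=\E\big[L^{\rho^i}_{s,T}(H_T-H_s)\mid\F_s\big].
\]
As $0\le H_T-H_s\le\delta\ind_{\{s<\tau\}}$, right continuity gives $0\le Q-H\le\delta\ind_{[0,\tau)}$. In particular $Q$ is constant on $[\tau,T]$. The process $B=(Q-H)\ind_{[t,T]}$ therefore satisfies
\[
0\le B\le G^i,\qquad B_T=0,\qquad B=B_t\ind_{[t,T]}+N'-H,
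\]
where $N'=N^{\rho^i}(U'\ind_{(t,\tau]},Z'\ind_{(t,\tau]})$. The pair defining $N'$ belongs to $\HH^\beta$, since $A\le1/\delta$ on $(t,\tau]$.

Replace $Y^i$ by $Y^i-B$ and keep the other components. The $i$-th gap stays non-negative and the other gaps can only increase. Moreover
\[
(Y^i-B)+F^i-\big(N^{\rho^i}(U^i,Z^i)-N'\big)=Y^i_0-(K^i-H)-B_t\ind_{[t,T]}
\]
is non-increasing. The new process is thus in $\Sup$. By minimality $\E\int_0^TB_s\,ds=0$, and so $B=0$ by right continuity. It follows that $N'=H$ is predictable and of finite variation. Lemma \ref{lem:basic}(b) gives $H=0$.
\end{proof}

\begin{rem}
The last step takes place under $\prob$ and does not use strict positivity of $L^{\rho^i}$. This is why vanishing kernels need no separate treatment.
\end{rem}

\begin{proof}[Proof of Theorem \ref{teo:exist}]
It remains to show that $K^i$ is continuous and that $\int_0^TG^i\,dK^i=0$. We argue path by path, outside a null set. By Proposition \ref{prop:flat}, for every $j$ and $s\in(0,T]$,
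\begin{equation}\label{nojump}
G^j_{s-}>0\quad\Longrightarrow\quad\Delta K^j_s=0.
\end{equation}
Suppose $\Delta K^i_s>0$. By Lemma \ref{lem:basic}(a), $s$ is none of the $T_n$, so $\Delta Y^j_s=-\Delta K^j_s$ for all $j$. By \eqref{nojump} there is $j\ne i$ with $Y^i_{s-}=Y^j_{s-}-C_s(i,j)$. Lemma \ref{lem:gap} gives $G^j_{s-}>0$, so $\Delta Y^j_s=0$ by \eqref{nojump} again. Then
\[
Y^i_s\ge Y^j_s-C_s(i,j)=Y^i_{s-},
\]
which contradicts $\Delta Y^i_s<0$. Hence $K^i$ is continuous.

If $0<s<T$ and both $G^i_{s-}$ and $G^i_s$ are positive, Proposition \ref{prop:flat} shows that $K^i$ is constant near $s$. Since $G^i$ is c\`adl\`ag, the support of $dK^i$ meets $\{G^i>0\}$ in an at most countable set. As $dK^i$ has no atoms, $\int_0^TG^i\,dK^i=0$.
\end{proof}

\section{Verification theorem}\label{sec:verif}

We now follow an arbitrary solution along a strategy.

\begin{teo}\label{teo:verif}
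Assume \ref{A}, \ref{S} and \ref{D}, and let $(Y^i,U^i,Z^i,K^i)_{i\le m}$ be a solution of \eqref{system} with some weight $\beta>0$. Then, for all $t\in[0,T]$ and all $i$,
\[
Y^i_t=v(t,i)\quad\prob\text{-a.s.}
\]
An optimal strategy $\ba^*\in\mathcal A^i_t$ is given by $(\theta_0^*,\alpha_0^*)=(t,i)$ and
\[
\theta^*_n=\inf\{s\ge\theta^*_{n-1}:G_s^{\alpha^*_{n-1}}=0\}\wedge T,\qquad
\alpha^*_n\in\operatorname*{arg\,max}_{j\ne\alpha^*_{n-1}}
\big(Y^j_{\theta^*_n}-C_{\theta^*_n}(\alpha^*_{n-1},j)\big),
\]
with any $\F_{\theta_n^*}$-measurable choice of maximizer.
\end{teo}

\begin{proof}
\emph{Step 1: $\ba^*$ is admissible.} Consider a path on which $\theta^*_n<T$ for all $n$. Right continuity and Lemma \ref{lem:gap} give
\[
G^{\alpha^*_n}_{\theta^*_{n+1}}=0,\qquad G^{\alpha^*_n}_{\theta^*_n}\ge\gamma\qquad(n\ge1).
\]
So $(\theta^*_n)_{n\ge1}$ is strictly increasing, and the vector $(G^1,\dots,G^m)$ has no left limit at $\lim_n\theta^*_n$. Since this vector is c\`adl\`ag, such paths form a null set.

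\emph{Step 2: comparison with the gain.} Let $\ba\in\mathcal A^i_t$. The pair $(U^\ba_s,Z^\ba_s)=(U^{a_s}_s,Z^{a_s}_s)$ is in $\HH^\beta$, as there are finitely many modes. Put $N=N^{\rho^\ba}(U^\ba,Z^\ba)$. Write the equation for $Y^{\alpha_n}$ on $(\theta_n,\theta_{n+1}]$ and sum over the finitely many $n$ with $\theta_n<T$. This gives, $\prob$-a.s.,
\begin{align*}
Y^i_t+N_T-N_t-\Gamma^\ba
&=\sum_{n\ge0}\big(K^{\alpha_n}_{\theta_{n+1}}-K^{\alpha_n}_{\theta_n}\big)\\
&\quad+\sum_{n\ge1}\big(Y^{\alpha_{n-1}}_{\theta_n}-Y^{\alpha_n}_{\theta_n}
+C_{\theta_n}(\alpha_{n-1},\alpha_n)\big)\ind_{\{\theta_n<T\}}.
\end{align*}
Both sums are non-negative. For $\ba=\ba^*$ the second vanishes by construction. So does the first, because $G^{\alpha^*_n}>0$ on $[\theta^*_n,\theta^*_{n+1})$ and each $K^j$ is continuous with $\int_0^TG^j\,dK^j=0$.

Multiply by $L^{\rho^\ba}_{t,T}$ and take the conditional expectation given $\F_t$ under $\prob$. Proposition \ref{prop:girsanov} yields $Y^i_t\ge J(t,i,\ba)$ $\prob$-a.s., with equality for $\ba=\ba^*$.
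\end{proof}

\begin{prop}
Under \ref{A}, \ref{S} and \ref{D}, system \eqref{system} has exactly one solution with weight $\beta$, for each $0<\beta\le\hat\beta$.
\end{prop}

\begin{proof}
Existence is Theorem \ref{teo:exist}. Let $(Y,U,Z,K)$ and $(\hat Y,\hat U,\hat Z,\hat K)$ be two solutions. By Theorem \ref{teo:verif} and right continuity, $Y=\hat Y$. Hence $N^{\rho^i}(U^i-\hat U^i,Z^i-\hat Z^i)=K^i-\hat K^i$. By Lemma \ref{lem:basic}(b) the integrands agree, and then $K^i=\hat K^i$.
\end{proof}

\appendix
\section{An estimate and an existence result for BSDE without reflection}

Here only \ref{A} is assumed. The lemma is the usual weighted estimate \cite{EH,CF}, together with the observation that a non-decreasing term does no harm when the process is non-negative.

\begin{lemma}\label{lem:energy}
Let $\beta>0$, and let $R$ be adapted and c\`adl\`ag with
\[
dR=-\lambda\,dA-\mu\,dt+dK+dS.
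\]
Here $\lambda$ and $\mu$ are progressive, $S$ is a martingale, and $K$ is adapted, c\`adl\`ag and non-decreasing. Suppose that $K=0$ or $R\ge0$, and that
\[
D:=\E[w_TR_T^2]+\beta^{-1}\|\lambda\|_A^2+\|\mu\|_W^2<\infty.
\]
Then $R\in L^{2,\beta}(A)\cap L^{2,\beta}(W)$ and $\qv{R}^2\le D$.
\end{lemma}

\begin{proof}
Let $\Xi=\big(w_TR_T^2+\beta^{-1}\int_0^Tw\lambda^2dA+\int_0^Tw\mu^2ds\big)^{1/2}$, so that $\E\Xi^2=D$. In both cases,
\[
|R_t|\le\E\Big[|R_T|+\int_t^T|\lambda|\,dA+\int_t^T|\mu|\,ds\Bigm|\F_t\Big]
\le w_t^{-1/2}\,\E[\Xi\mid\F_t].
\]
The second inequality is Cauchy--Schwarz, with $w_T^{-1}+\int_t^Tw^{-1}(\beta\,dA+ds)=w_t^{-1}$. By Doob's inequality, $\sup_tw_tR_t^2$ is integrable.

Apply It\^o's formula to $wR^2$, discard the non-negative terms $R_0^2$ and $2\int wR_-\,dK$, and complete the squares. For every stopping time $\sigma\le T$ we get
\begin{multline*}
\int_0^\sigma w\,d[R]+\beta\int_0^\sigma w(R-\lambda/\beta)^2dA+\int_0^\sigma w(R-\mu)^2ds\\
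\le w_\sigma R_\sigma^2+\frac1\beta\int_0^\sigma w\lambda^2dA+\int_0^\sigma w\mu^2ds
-2\int_0^\sigma wR_-\,dS.
\end{multline*}
Take expectations along a localizing sequence for the last integral. Monotone convergence on the left and dominated convergence on the right give
\[
\qv{R}^2+\beta\|R-\lambda/\beta\|_A^2+\|R-\mu\|_W^2\le D.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:bsde}
Let $\beta>(M')^2$, $f\in L^{2,\beta}(A)$ and $g\in L^{2,\beta}(W)$, and let $\xi$ be $\F_T$-measurable with $\E[w_T\xi^2]<\infty$. Let $h(U)$ denote either $M'|U|$ or $(\rho-1)U$, where $\rho$ is a predictable field with $|\rho-1|\le M'$. Then there are $(U,Z)\in\HH^\beta$ and a c\`adl\`ag process $R\in L^{2,\beta}(A)\cap L^{2,\beta}(W)$ with $\qv{R}<\infty$ such that
\[
R=R_0-\int_0^\cdot f\,dA-\int_0^\cdot g\,ds-h(U)*\nu+N^1(U,Z),\qquad R_T=\xi.
\]
\end{prop}

\begin{proof}
Given $V\in L^{2,\beta}(p)$, let $\lambda(V)=f+\int_Eh(V)\,\phi(de)\in L^{2,\beta}(A)$. As in \eqref{CS}, the variable $\xi+\int_0^T\lambda(V)\,dA+\int_0^Tg\,ds$ is in $L^2$. Representing its martingale gives $R$ and $(U,Z)\in\HH^0$ which solve the equation with $h(V)$ in place of $h(U)$. By Lemmas \ref{lem:energy} and \ref{lem:basic}(b), they have the stated integrability. If $V'$ leads to $(R',U',Z')$, the same two lemmas applied to $R-R'$ give
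\[
\|U-U'\|_p\le\qv{R-R'}\le\beta^{-1/2}\|\lambda(V)-\lambda(V')\|_A
\le\frac{M'}{\sqrt\beta}\,\|V-V'\|_p.
\]
So $V\mapsto U$ is a contraction of $L^{2,\beta}(p)$, and its fixed point gives the solution.
\end{proof}

\end{document}
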